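# The sample complexity of orienting a polytree with known skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choo, Yang, Bhattacharyya and Canonne (2024) learn $d$-polytrees on $n$ variables over an alphabet of size $k$ from $\tilde O(nk^{d+1}/\varepsilon)$ samples when the skeleton is given. They show that orienting the skeleton already takes $\Omega(n/\varepsilon)$ samples, and ask how this lower bound grows with $d$ and $k$. We show that the answer is $\tilde\Theta(nk^{(3d+1)/4}/\varepsilon)$ when $n/\varepsilon$ is large, and we determine two further regimes with growth $n^{4/3}$ and $n^2$. For $k\ge4$ we give matching bounds for each individual skeleton, in terms of the degrees of adjacent vertices. For fixed $k,d\ge2$, both orienting and learning on the skeleton take $\Theta(\frac n\varepsilon\log\frac n\varepsilon)$ samples.

## 1 Introduction

A *polytree* is a Bayesian network whose underlying undirected graph, the *skeleton*, is a forest. It is a *$d$-polytree* if every in-degree is at most $d$. Since Rebane and Pearl (1987), polytrees have usually been learned in three steps: find the skeleton, orient it, and estimate the conditional probability tables.

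Choo et al. (2024) gave finite-sample guarantees for the last two steps without assuming faithfulness. Given the skeleton, their algorithm learns a $d$-polytree to KL divergence $\varepsilon$ from $\tilde O(nk^{d+1}/\varepsilon)$ samples. Their lower bound of $\Omega(n/\varepsilon)$ concerns the orientation step and uses binary variables on three-vertex paths. They leave its extension to larger $d$ and $k$ open. *How many samples does it take to orient a known skeleton?*

To state the problem, fix a forest $T$. A *$d$-orientation* is an orientation of $T$ with in-degrees at most $d$. Let $\mathcal P(T,d)$ be the set of distributions over a $k$-letter alphabet that are Markov with respect to some $d$-orientation. An algorithm receives $T$, $d$ and samples from $P\in\mathcal P(T,d)$, and returns a $d$-orientation $G$. Its *error* is $d_{\rm KL}(P\|P_G)$, where $P_G$ is the closest distribution to $P$ that is Markov with respect to $G$. Let $m^*$ be the least number of samples that gives error at most $\varepsilon$, with probability at least $2/3$, for all $n$-vertex forests and all $P$.

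**Contributions.** Our first result determines $m^*$. The notation $\tilde O$ hides factors polynomial in $d$ and in the logarithms of the other parameters. The constants in $O$ and $\Omega$ are universal.

**Theorem 1.** *Let $d,k\ge2$ and $n\ge3d$, and suppose that $\rho=n/(d\varepsilon)$ exceeds a universal constant. Put*
$$M=\min\left\{k^{(3d+1)/4}\rho,\quad k^{(2d+1)/3}\rho^{4/3},\quad k^{d/2+1}\rho^2\right\}.$$
*Then $m^*=\Omega(M+\rho\log\rho)$. Conversely, $m^*=\tilde O(M)$ if $d\ge3$ or $\rho\ge k^{1/4}$.*

The first term is the smallest when $\rho\ge k^{(d-1)/4}$. In that range, the lower bound of Choo et al. can be raised by a factor $k^{(3d+1)/4}$ and no further, up to the hidden factors. In particular, no lower bound for orientation can match their upper bound for learning.

Since the skeleton is part of the input, we can also ask which skeletons are hard. Call $v$ a *peak* if $2\le\deg v\le d$ and no neighbor of $v$ has degree in $[\deg v,d]$. For $\deg v\ge2$, set
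$$j(v)=\begin{cases}\deg v-1&\text{if $v$ is a peak,}\\ \min\{\deg v,d\}&\text{otherwise.}\end{cases}$$
Define
$$\eta_j(m)=\min\left\{1,\ \frac{k^{(3j+1)/4}}{m},\ \frac{k^{(2j+1)/4}}{m^{3/4}},\ \frac{k^{(j+2)/4}}{m^{1/2}}\right\},\qquad \Phi(T,m)=\sum_{v:\,\deg v\ge2}\eta_{j(v)}(m).$$

**Theorem 2.** *Let $T$ be any forest and let $d\ge2$.*

1. *If $k\ge4$, then for every algorithm using $m$ samples there is a $P\in\mathcal P(T,d)$ on which its error is $\Omega(\Phi(T,m)/d^3)$ with probability greater than $1/3$.*
2. *If $k\ge2$ and $m\ge k^2$, there is an algorithm using $m$ samples whose error is $\tilde O(\Phi(T,m))$ with probability at least $1-\delta$. Its running time is polynomial in $m$, $k^d$ and $n^d$.*

For example, when $k\ge4$ and $m\ge k^2$, the optimal error is $\tilde\Theta(k/m)$ on a three-vertex path and $\tilde\Theta(k^{7/4}/m)$ on a four-vertex path.

Our last result closes the logarithmic gap for constant $k$ and $d$.

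**Theorem 3.** *For $n/\varepsilon\ge2$, a sample of size $O\big(\frac n\varepsilon(k^{d+1}+d\log\frac n\varepsilon)\big)$ suffices to output, with probability $2/3$, a Bayes net $\hat P$ on a $d$-orientation of $T$ with $d_{\rm KL}(P\|\hat P)\le\varepsilon$. For fixed $k,d\ge2$, in the range of Theorem 1, both this task and orientation have sample complexity of order $\frac n\varepsilon\log\frac n\varepsilon$.*

Thus one logarithm in the upper bound of Choo et al. is necessary, even for binary 2-polytrees.

### 1.1 Overview of algorithm

Like Choo et al., we detect parents by testing conditional mutual information. We save samples in two ways. First, a test only has to detect dependence among true parents, and these are mutually independent. Their joint law is therefore easy to learn, which gives the third term of $M$. Second, a peak never needs its largest conditional test. If its neighbors look independent, and no other test forces an edge out of it, we make all of them its parents.

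### 1.2 Overview of lower bound

We construct a random table through which a vertex depends on one of its parents without the sample revealing which one. The dependence is visible only in collisions within low-probability cells. We mask these with collisions in heavier cells, a device from closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016).

The difficulty is that parents must be exactly independent. We keep them uniform, so each row of the table has a fixed total mass. A fixed number of heavy cells per row would not do, since a collision is exposed once all the heavy cells have been seen. We instead use a random number of heavy cells with geometrically decreasing masses. Then one more heavy cell is always a plausible explanation of a collision.

### 1.3 Other related work

Bhattacharyya et al. (2021) proved an $\Omega(\frac n\varepsilon\log\frac n\varepsilon)$ lower bound for trees with *unknown* skeleton. We borrow their use of rare events and of many independent gadgets. Bhattacharyya et al. (2024) learn Bayes nets on known chordal skeletons by dynamic programming over add-one estimates, which is also the design behind Theorem 3. Their bounds grow at least as $k^{d+1}$. Gao et al. (2025) relate exact recovery of polytrees to conditional independence testing under strong faithfulness. Beretta et al. (2025) study the related task of selecting the relevant variables of a Boolean junta.

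The closest technical work is by Seyfried et al. (2025), who study conditional mutual information testing following Canonne et al. (2018). The first two terms of $M$ have the form of their bounds for a single test, and we use their testers. Their lower bound does not give one for orientation, because it does not require the tested variables to be mutually independent. Our third term shows that this requirement can make testing polynomially easier when $d>4$.

### 1.4 Outline of paper

Section 2 collects tools. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 lists what remains open, and Appendix A contains the deferred proofs.

## 2 Preliminaries and tools from previous work

### 2.1 Notation

Logarithms are natural, and $\Sigma$ is the alphabet. We identify vertices with their random variables. The neighbors of $v$ form the set $N(v)$. Its parents are $\pi_G(v)$ in an orientation $G$, and $\pi(v)$ in a fixed ground truth $G^*$. The *total correlation* of a set $S$ is
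$$\mathrm{TC}(S)=\sum_{u\in S}H(u)-H(S).$$
It is monotone in $S$ and vanishes exactly when the variables are mutually independent. We define $\mathrm{TC}(S\mid v)$ likewise, with all entropies conditioned on $v$.

### 2.2 The error as a sum of local losses

For $S\subseteq N(v)$ and $u\in\pi(v)$, put
$$\mathrm{loss}_v(S)=\mathrm{TC}(\pi(v)\mid v)-\mathrm{TC}(S\mid v)+\mathrm{TC}(S),\qquad \Delta_{uv}=I(u;\pi(v)\setminus\{u\}\mid v).$$

**Lemma 4.** *Every orientation $G$ satisfies $d_{\rm KL}(P\|P_G)=\sum_v\mathrm{loss}_v(\pi_G(v))$. Moreover, with an empty maximum read as zero,*
$$\mathrm{TC}(S)+\max_{u\in\pi(v)\setminus S}\Delta_{uv}\ \le\ \mathrm{loss}_v(S)\ \le\ \mathrm{TC}(S)+\sum_{u\in\pi(v)\setminus S}\Delta_{uv}.$$

*Proof.* By the identity of Chow and Liu (1968), the error is $\sum_v[I(v;\pi(v))-I(v;\pi_G(v))]$. Expand
$$I(v;S)=\sum_{u\in S}I(v;u)+\mathrm{TC}(S\mid v)-\mathrm{TC}(S).$$
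The pairwise terms have the same total in every orientation, and $\mathrm{TC}(\pi(v))=0$. This proves the first claim.

Given $v$, each child of $v$ is independent of the other neighbors. Hence $\mathrm{TC}(S\mid v)=\mathrm{TC}(S\cap\pi(v)\mid v)$. Now delete the elements of $\pi(v)\setminus S$ from $\pi(v)$ in any order. Deleting $u$ from the current set $A$ lowers $\mathrm{TC}(A\mid v)$ by $I(u;A\setminus\{u\}\mid v)$. This lies in $[0,\Delta_{uv}]$, and equals $\Delta_{uv}$ at the first deletion. ∎

In particular, losses are nonnegative, and they vanish at vertices of degree at most one.

### 2.3 Testers

Appendix A.1 derives the next lemma from the testers of Seyfried et al. (2025) and one additional tester.

**Lemma 5.** *Let $1\le j\le d$ and $m\ge k^2$. For a threshold $\tau_j=\tilde O(\eta_j(m))$, the following tests can be performed with $m$ samples and failure probability $\delta$.*

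*(a) The input consists of variables $X,Z$ and a nonempty set $Y$ of at most $j-1$ variables. Accept if $I(X;Y\mid Z)=0$. Reject if $I(X;Y\mid Z)\ge\tau_j$ and the variables in $Y$ are mutually independent.*

*(b) The input is a set $S$ of at most $j+1$ variables. Accept if $\mathrm{TC}(S)=0$. Reject if $\mathrm{TC}(S)\ge\tau_j$.*

## 3 Finding a good orientation

### 3.1 Algorithm

All tests at $v$ use the parameter $j(v)$. At a vertex of degree at most one, we set $F(v)=\emptyset$ and call every parent set admissible.

**Phase 1: Find forced parents.** Put $u\in N(v)$ in $F(v)$ if test (a), with $X=u$ and $Z=v$, rejects for some $Y\subseteq N(v)\setminus\{u\}$ with $1\le|Y|<j(v)$.

**Phase 2: Complete the orientation.** Call $S\subseteq N(v)$ *admissible* if $F(v)\subseteq S$, $|S|\le d$, and test (b) accepts $S$. Find an orientation in which every parent set is admissible.

**Phase 3: Fill peaks.** For each peak $v$ such that $N(v)$ is admissible and $v\notin F(u)$ for all $u\in N(v)$, point every incident edge into $v$.

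Phase 2 is a dynamic program on the rooted forest. For each vertex, and each direction of its edge toward the root, we try all admissible sets and record whether its subtree can be completed.

### 3.2 Analysis

*Proof of Theorem 2(2).* There are $n^{O(d)}$ tests. We run them on the same sample, each with failure probability $\delta/n^{O(d)}$, and assume that all are correct.

A child of $v$ is independent of the other neighbors given $v$, so $F(v)\subseteq\pi(v)$. Every true parent set is therefore admissible, and Phase 2 succeeds.

No two peaks are adjacent, by their definition. Phase 3 thus gives each filled peak an admissible parent set, and elsewhere only removes unforced parents. So each final parent set $S_v$, for $\deg v\ge2$, satisfies
$$F(v)\subseteq S_v,\qquad |S_v|\le d,\qquad \mathrm{TC}(S_v)<\tau_{j(v)}.$$

Suppose that $u\in\pi(v)\setminus S_v$. We claim that $|\pi(v)|\le j(v)$. This can fail only if $v$ is a peak with $\pi(v)=N(v)$. But then $N(v)$ is admissible and $v$ lies in no set $F(u')$, so Phase 3 would have made $u$ a parent.

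It follows that $\pi(v)\setminus\{u\}$ is empty or was tested against $u$ in Phase 1. Its variables are independent and $u\notin F(v)$, so $\Delta_{uv}<\tau_{j(v)}$. Lemma 4 now gives $\mathrm{loss}_v(S_v)\le(d+1)\tau_{j(v)}$. Summing over $v$ finishes the proof. ∎

## 4 Lower bound

### 4.1 Hiding a parent

Let $2\le q\le R$, and let $Y$ and $X$ be independent and uniform on $[R]$ and $[q]$. A *table* is a conditional law of $Z\in\{0,\dots,q-1\}$ given $(Y,X)$. A random table is drawn once and then used for all $m$ samples.

**Lemma 6 (Key lemma).** *For every $m\ge1$ there are random tables $\theta_0,\theta_1$ such that:*

1. *$\theta_0$ does not depend on $X$.*
2. *The laws of $m$ samples of $(Y,X,Z)$, averaged over $\theta_0$ and over $\theta_1$, are within total variation distance $0.01$.*
3. *With probability at least $0.99$, the table $\theta_1$ gives*
$$I(X;Y\mid Z)=\Omega\left(\min\left\{1,\ \frac{qR^{3/4}}m,\ \frac{q^{3/4}R^{1/2}}{m^{3/4}},\ \frac{q^{3/4}R^{1/4}}{m^{1/2}}\right\}\right).$$

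For $R=k^{j-1}$ and $q\ge k/3$, the last bound is $\Omega(\eta_j(m))$. We describe the construction here and analyze it in Appendix A.2, which also treats bounded $R$. For a small constant $c_0\le1/2$, set
$$\mu=\frac mR,\quad B=\min\{q-1,\lceil\mu\rceil\},\quad L=\Big\lfloor\frac{q-1}B\Big\rfloor,\quad \beta=\min\Big\{\frac1B,\frac1\mu\Big\},\quad \nu=\beta\mu\le1,$$
$$\gamma=c_0\min\Big\{1,\Big(\frac{L^2q}{RB\nu^2}\Big)^{1/4}\Big\}.$$

Identify $[B]\times[L]$ with a set of nonzero values of $Z$. A *block* is a pair $(y,b)\in[R]\times[B]$. Independently for each block, draw a distribution on $[L]\cup\{\star\}$:
$$w=\sum_{i=1}^J2^{-i}\delta_{\zeta_i}+2^{-J}\delta_\star. \tag{1}$$
Here $\Pr[J=i]=2^{-i-1}$ for $i\ge0$, the $\zeta_i$ are independent and uniform on $[L]$, and $\delta_a$ is the point mass at $a$. Also draw independent fair bits $\sigma(y,b,a,x)$.

Given $(y,x)$, the table $\theta_1$ generates $Z$ as follows.

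1. Choose each $b\in[B]$ with probability $\beta$. With the remaining probability, output $0$ and stop.
2. With probability $\gamma$, the sample is *light*: draw $a$ uniformly from $[L]$ and set $s=\sigma(y,b,a,x)$. Otherwise it is *heavy*: draw $a$ from the block's distribution $w$ and let $s$ be a fresh fair bit.
3. Output $(b,a)$ if $a\ne\star$ and $s=1$. Otherwise output $0$.

The table $\theta_0$ is the same, except that $s$ is always a fresh fair bit.

### 4.2 Combining gadgets

A *gadget* in $T$ consists of *input* vertices, *private* vertices, and a random conditional law of the private variables given the inputs. The inputs are i.i.d. The gadget's randomness includes a uniform hidden index $h$, and each gadget specifies when an orientation *misses* $h$. The gadget is *$\lambda$-hard* if:

- **(G1)** Every $d$-orientation misses at least half the values of $h$.
- **(G2)** There is a random *null* conditional law, not depending on $h$, such that for each $h$ the law of $m$ samples is within total variation distance $0.01$ of their law under the null.
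- **(G3)** With probability at least $0.99$, every orientation that misses $h$ has loss at least $\lambda$ at some private vertex.

Gadgets with the same input law are *compatible* if no private vertex of one belongs to another. They may share inputs. We combine them by drawing their randomness independently and making all other vertices constant.

**Lemma 7.** *Suppose that $g$ compatible $\lambda$-hard gadgets always combine to a member of $\mathcal P(T,d)$. Then every algorithm using $m$ samples has, on some such member, error at least $g\lambda/5$ with probability at least $0.35$.*

*Proof.* Fix a gadget. The variables outside it can be generated from its inputs and independent randomness. Replacing it by its null therefore changes the joint law of $h$ and the output by at most $0.01$. Under the null, the output is independent of $h$. By (G1) and (G3), the gadget thus contributes loss at least $\lambda$ with probability at least $0.48$.

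The fraction of gadgets that do so has mean at least $0.48$. It is therefore at least $0.2$ with probability at least $0.28/0.8=0.35$. Apply Lemma 4, and fix the gadgets' randomness by averaging. ∎

### 4.3 A worst-case skeleton

*Proof of Theorem 1.* Let $T$ consist of $\lfloor n/(3d)\rfloor$ stars with $3d-1$ leaves each, together with isolated vertices. In a star with center $v$, let $Y$ be $d-1$ of the leaves and call the others $X_1,\dots,X_{2d}$. The private vertices are $v$ and the $X_i$. Draw $h\in[2d]$. In the ground truth, $v$ has parents $Y\cup\{X_h\}$. An orientation misses $h$ if $X_h$ is not a parent of $v$, so (G1) holds. We use two different gadgets.

In the first, all leaves are independent and uniform on $\Sigma$, and $v\sim\theta_1(\cdot\mid Y,X_h)$ with $q=k$ and $R=k^{d-1}$. The null uses $\theta_0$. By Lemmas 4 and 6, this gadget is $\Omega(\eta_d(m))$-hard.

In the second, the only input is a fair bit $y\in Y$. We let $X_h\sim\mathrm{Bern}(1/(100m))$, set all other leaves to zero, and put $v=y\oplus X_h$. The null has $X_h=0$, so (G2) holds. Missing $h$ costs at least
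$$I(X_h;y\mid v)=H(X_h)\ge\frac{\log(100m)}{100m}.$$

By Lemma 7, achieving error $\varepsilon$ with probability $2/3$ requires both $\eta_d(m)=O(1/\rho)$ and $\log(100m)/m=O(1/\rho)$. For large $\rho$, these give $m=\Omega(M)$ and $m=\Omega(\rho\log\rho)$.

For the converse, note that $\Phi(T,m)\le n\eta_d(m)$ for every forest. Also $M\ge k^2$ if $d\ge3$ or $\rho\ge k^{1/4}$. Hence Theorem 2(2) gives error at most $\varepsilon$ with $\tilde O(M)$ samples. ∎

### 4.4 An arbitrary skeleton

*Proof of Theorem 2(1).* Root each nontrivial component at a leaf. Every vertex of degree at least two then has one *upper* neighbor, and its other neighbors are *lower*. We assign a gadget to each such vertex $v$. Write $j=j(v)$. In all three cases below, $h$ is a fair bit.

**Gadget A: $j\ge2$ and $\deg v>j$.** This covers peaks of degree at least three and vertices of degree greater than $d$. The inputs $Y$ are $j-1$ neighbors of $v$, including the upper one, each uniform on $\Sigma$. The private vertices are the *center* $v$ and two further neighbors $u_0,u_1$.

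Let $q=\lfloor k/2\rfloor$. In each sample, draw a fair bit $r$ and uniform $X_0,X_1\in[q]$ independently, and set
$$u_i=(r,X_i),\qquad v=(r,Z),\qquad Z\sim\theta_1(\cdot\mid Y,X_h).$$
The true arcs are $Y\to v$ and $u_h\to v\to u_{1-h}$. The null uses $\theta_0$.

An orientation misses $h$ if $u_h$ is not a parent of $v$, or if both $u_0$ and $u_1$ are. The former costs at least $I(u_h;Y\mid v)=I(X_h;Y\mid Z)$. The latter costs at least $I(u_0;u_1)=\log2$. So the gadget is $\Omega(\eta_j(m))$-hard.

**Gadget B: $\deg v=j$.** Here $v$ is not a peak and has degree at most $d$, so it has a neighbor of degree in $[j,d]$. Call these two vertices $v_0,v_1$. They are the centers and the only private vertices. Let $Y_i$ consist of $j-1$ neighbors of $v_i$ other than $v_{1-i}$. These disjoint sets are the inputs, each variable uniform on $\Sigma$.

With $q,X_0,X_1$ as before and independent tables, set
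$$v_i=(X_i,Z_i),\qquad Z_h\sim\theta_1(\cdot\mid Y_h,X_{1-h}),\qquad Z_{1-h}\sim\theta_0(\cdot\mid Y_{1-h}).$$
The true arcs are $Y_i\to v_i$ and $v_{1-h}\to v_h$. The null uses two independent copies of $\theta_0$.

An orientation misses $h$ if it reverses the arc between the centers. This costs at least
$$I(v_{1-h};Y_h\mid v_h)\ge I(X_{1-h};Y_h\mid Z_h).$$
So this gadget is also $\Omega(\eta_j(m))$-hard.

**Gadget C: $j=1$.** Here the center $v$ is a peak of degree two. Its upper neighbor $y$ is the input, and $v$ and its lower neighbor $u$ are private. Let $q=2\lfloor k/4\rfloor$ and $\alpha^2=c\min\{1,k/m\}$ for a small constant $c$. Following Paninski (2008), draw a random sign matrix $\xi$ of size $q\times q$, made of independent blocks $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

In each sample, draw uniform $A,X\in[q]$ and fair bits $r,W_{1-h}$ independently. Draw $W_h\sim\mathrm{Bern}((1+\alpha\xi_{A,X})/2)$, and set
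$$y=(A,r),\qquad v=(A,r\oplus W_0),\qquad u=(X,W_1).$$
All rows and columns of $\xi$ sum to zero, which gives the following.

- If $h=0$, the truth is $y\to v\leftarrow u$, and $I(y;u\mid v)=I(X;W_0\mid A)\ge\alpha^2/2$.
- If $h=1$, the truth is $y\to v\to u$, and $I(y;u)=I(A;W_1\mid X)\ge\alpha^2/2$.

An orientation misses $h$ if it is wrong about whether $v$ has two parents. In the null, both $W_i$ are independent fair bits. Let $\bar\xi$ be an average of $q^2/4$ independent signs. The chi-squared divergence of the sample from the null satisfies
$$1+\chi^2=\mathbb E(1+\alpha^2\bar\xi)^m\le\exp(2m^2\alpha^4/q^2).$$
This gives (G2) for small $c$, so the gadget is $\Omega(\eta_1(m))$-hard.

**Selecting compatible gadgets.** Group the gadgets by type and by $j$. There are at most $2d$ groups, so one of them contributes at least $\Phi(T,m)/(2d)$ to $\Phi(T,m)$. Keep only that group.

Each gadget has at most $2d$ vertices, and each vertex is private in at most $d+1$ gadgets. Draw an arc from each gadget to every other gadget in which one of its vertices is private. The out-degrees are $O(d^2)$, so this digraph has an independent set containing an $\Omega(d^{-2})$ fraction of the gadgets. These gadgets are compatible.

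**Checking the in-degrees.** Orient the edges of the selected gadgets as specified, and all other edges downward. The combined distribution is Markov with respect to this orientation. Every upward arc ends at a center of its own gadget, so other vertices have in-degree at most one. A center of type A has exactly $j\le d$ parents, because its upper neighbor is an input. Centers of types B and C have degree at most $d$. Lemma 7 now completes the proof. ∎

**Remark.** The lower bounds also hold for strictly positive distributions that are faithful to $G^*$. Such distributions are dense in the model of $G^*$ (Meek, 1995). For fixed $m$, both the law of the output and the error of each orientation are continuous in $P$.

## 5 Conclusion and discussion

Orienting a known skeleton needs a number of samples exponential in $d$, but with a smaller exponent than the size of the tables. For $k\ge4$ and $m\ge k^2$, the degrees of adjacent vertices determine the optimal error, up to logarithms and powers of $d$.

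Two cases remain open. For $d=2$ and $\rho<k^{1/4}$, our bounds do not match: at constant $\rho$, the proofs place $m^*$ between $\Omega(k^{5/3})$ and $\tilde O(k^{7/4})$. Also, the lower bound for individual skeletons needs $k\ge4$, although Theorems 1 and 3 cover all alphabets. We do not know the corresponding formula for $k\in\{2,3\}$.

## References

- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *JACM*, 2013.
- L. Beretta, N. Harms, C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
- A. Bhattacharyya, S. Gayen, P. George John, S. Sen, N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
- A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.
- C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
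- D. Choo, J. Q. Yang, A. Bhattacharyya, C. Canonne. Learning bounded-degree polytrees with known skeleton. *ALT*, 2024. arXiv:2310.06333.
- C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.
- I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016. arXiv:1601.05557.
- M. Gao, Y. Wang, B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.
- P. Grünwald, N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 2020.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- G. Rebane, J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.
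- J. Seyfried, S. Sen, M. Tomamichel. Testing (conditional) mutual information. *COLT*, 2025. arXiv:2506.03894.

## Appendix A. Deferred proofs

We use the standard bound $\mathbb E[1/(1+\mathrm{Bin}(s,p))]\le1/((s+1)p)$. It implies that the add-one estimate $\hat p$ from $s$ samples of a distribution $p$ on $\Sigma$ satisfies
$$\mathbb E\,\frac{p(x)}{\hat p(x)}\le1+\frac{k}{s+1}\qquad\text{for every }x. \tag{2}$$

### A.1 Proof of Lemma 5

We use the following known results, each with success probability $2/3$.

**Fact 8** (Seyfried et al., 2025, Results 1 and 2). *Let $Y,X,Z$ have alphabet sizes $a,b,c$, with $a\ge b$, and put*
$$f(a,b)=\min\{a^{3/4}b^{1/4}/\tau,\ a^{2/3}b^{1/3}/\tau^{4/3}\}.$$
*Distinguishing $I(X;Y)=0$ from $I(X;Y)\ge\tau$ takes $\tilde O(f(a,b))$ samples. For $I(X;Y\mid Z)$, it suffices to take*
$$\tilde O\big(f(ac,b)+(ab)^{1/2}c^{3/4}/\tau+(ab)^{1/4}c^{7/8}/\tau\big).$$

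**Fact 9** (Diakonikolas and Kane, 2016, Lemma 2.3 and its proof). *Let $p,p'$ be distributions on $D$ points. One can estimate $\|p'\|_2$ within a factor of two from $O(\sqrt D)$ samples. Given $b\ge\|p'\|_2$, one can distinguish $p=p'$ from $\|p-p'\|_1>\alpha$ with $O(bD/\alpha^2)$ samples of each.*

Majority voting reduces the failure probability to $\delta$. We only need to treat thresholds $\tau\le1/2$. If the bounds below give no such threshold, then $\eta_j(m)=\tilde\Omega(1)$, and we can take $\tau_j>j\log k$ and always accept.

**The second and third terms of $\eta_j$.** For (b), write $\mathrm{TC}(S)=\sum_iI(u_i;u_1,\dots,u_{i-1})$ and test each term at threshold $\tau/j$. This takes $\tilde O(f(k^j,k))$ samples.

For (a), we have $j\ge2$, and Fact 8 gives $\tilde O(f(k^j,k)+k^{(2j+3)/4}/\tau)$ samples. Solving $f(k^j,k)=m$ for $\tau$ gives the minimum of the second and third terms of $\eta_j(m)$. Both terms are at least $k^{(2j+3)/4}/m$, because $j\ge2$ and $m\ge k^2$.

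**The fourth term.** It remains to perform both tests with $\tilde O(k^{j/2+1}/\tau^2)$ samples. Let $p$ be the joint law of the tested variables, on $D\le k^{j+1}$ points. Let $p'=P_{YZ}P_{X\mid Z}$ in (a), and $p'=\prod_{u\in S}P_u$ in (b).

The tested quantity equals $H(p')-H(p)$. If $t=d_{\rm TV}(p,p')$, then Fano's inequality, applied to an optimal coupling, bounds this difference by $t\log(eD/t)$. So whenever we must reject, $t\ge\alpha$ for a known $\alpha=\tilde\Omega(\tau)$.

*Testing with a hint.* Suppose that we have a positive distribution $r$ and a number $K\ge1$ such that $\sum_i p'(i)^2/r(i)\le K$ whenever we must reject. As in Diakonikolas and Kane (2016), split point $i$ into $\lceil Dr(i)\rceil$ equal pieces. This preserves total variation distance and leaves at most $2D$ points. Whenever we must reject, it also gives $\|p'\|_2\le\sqrt{K/D}$.

Estimate this norm, and accept if the estimate exceeds $2\sqrt{K/D}$. Otherwise run the test of Fact 9 with $b=4\sqrt{K/D}$. This uses $O(\sqrt{DK}/\alpha^2)$ samples of $p$ and $p'$, and it accepts $p=p'$ whatever $r$ is.

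*Test (b).* One sample of $p'$ costs at most $j+1$ samples of $p$. Let $r$ be the product of add-one estimates of the marginals, from separate batches of $(j+1)k$ samples. By (2), $\mathbb E\sum p'^2/r\le e$. Markov's inequality lets us take $K=O(1)$.

*Test (a).* We first arrange to sample from $p'$. Using $O(k\log k/\alpha)$ samples and Chernoff bounds, find a set $A\subseteq\Sigma$ that contains every $z$ with $P(z)\ge\alpha/(2k)$ and none with $P(z)<\alpha/(8k)$. From now on, replace $X$ by a fresh uniform symbol whenever $Z\notin A$. This preserves conditional independence and the law of $(Y,Z)$. It lowers $d_{\rm TV}(p,p')$ by at most $\alpha/2$.

To sample from $p'$, draw $(Y,Z)$. If $Z\notin A$, attach a uniform $X$. Otherwise take $X$ from an unused reserve sample with the same $Z$, as in Seyfried et al. (2025). By Chernoff bounds, $4s$ reserve samples serve $s$ requests with probability $0.99$, once $s$ is a large multiple of $k\log k/\alpha$.

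Next, let $\hat P(y)$ be the product of add-one marginals, built as in (b). Let $\hat P(x\mid z)$ be the add-one estimate from $k^2$ further samples. Use the hint
$$r(x,y,z)=\hat P(y)\hat P(x\mid z)/k.$$
If the variables in $Y$ are independent, then (2) gives $\mathbb E[P(y)/\hat P(y)]\le e$. Applying (2) given the number of samples with $Z=z$, and then the binomial bound, gives $\mathbb E[P(x\mid z)/\hat P(x\mid z)]\le1+1/(kP(z))$. Since $P(z\mid y)^2\le P(z\mid y)$,
$$\mathbb E\sum\frac{p'^2}{r}\le ek\sum_{z:P(z)>0}P(z)\Big(1+\frac1{kP(z)}\Big)\le2ek.$$
We may therefore take $K=O(k)$. The total sample size is $\tilde O(k^{j/2+1}/\tau^2)$. ∎

### A.2 Proof of Lemma 6

Part 1 holds by construction.

**Part 2.** Reveal $(y,x,b,a,s)$ for every sample that is assigned to a block. This can only increase the distance. All of these variables except the bits $s$ have the same joint law in both experiments. Condition on them. The bits of different blocks are then independent, and under $\theta_0$ they are uniform.

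Fix a block containing $t$ samples. Let $p$ be the conditional probability that two light samples in it have the same $(a,x)$. Outside this event, the bits are uniform under $\theta_1$ as well. Their law is thus $(1-p)U+pV$, where $U$ is uniform on $\{0,1\}^t$ and $V$ is some distribution. Its KL divergence from $U$ is at most
$$\chi^2\big((1-p)U+pV\,\|\,U\big)=p^2\chi^2(V\|U)\le2^tp^2. \tag{3}$$

To bound $p$, take two samples with the same value $a\ne\star$. Condition also on which of the other $t-2$ samples are heavy. Let $F(w)=\prod_l w(a_l)$, where the product runs over those heavy samples. The posterior odds of "both light" against "both heavy" are
$$\frac{\gamma^2L^{-2}\,\mathbb E F(w)}{(1-\gamma)^2\,\mathbb E[w(a)^2F(w)]}.$$

In (1), the event $\{J\ge1,\ \zeta_1=a\}$ has probability $1/(2L)$. Given this event, $w=\frac12\delta_a+\frac12w'$, where $w'$ again has law (1). Hence
$$\mathbb E[w(a)^2F(w)]\ge\frac1{2L}\cdot\frac14\cdot2^{-(t-2)}\,\mathbb EF(w).$$
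The two samples are therefore both light with probability at most $2^{t+3}\gamma^2/L$.

Let $K$ count the pairs in the block with equal $x$. A union bound gives $p\le2^{t+3}\gamma^2K/L$. We have $K=0$ for $t\le1$, and $\mathbb E[K^2\mid t]\le t^4/q$. A block contains exactly $t$ samples with probability at most $\binom mt(\beta/R)^t\le\nu^t/t!$. Summing (3) over the $RB$ blocks bounds the KL divergence between the experiments by
$$RB\sum_{t\ge2}\frac{\nu^t}{t!}\cdot\frac{64\cdot8^t\,t^4\gamma^4}{L^2q}=O\Big(\frac{RB\nu^2\gamma^4}{L^2q}\Big)=O(c_0^4).$$
Pinsker's inequality proves part 2 for small $c_0$.

**Part 3.** Let $P$ be the law of $(Y,X,Z)$ under $\theta_1$, and let $P'=P_{YZ}P_{X\mid Z}$. Then
$$I(X;Y\mid Z)=d_{\rm KL}(P\|P')\ge\sum_{y,x,z}\big(\sqrt{P(y,x,z)}-\sqrt{P'(y,x,z)}\big)^2. \tag{4}$$

Pair up the values of $y$, and also those of $x$, leaving at most one of each unpaired. A *square* consists of a pair of $y$-values, a pair of $x$-values and a symbol $z=(b,a)$. The squares are disjoint, and there are at least $RqBL/9$ of them. Call a square *good* if both of its blocks have $J=0$ and its four bits $\sigma$ form the identity matrix. This has probability $1/64$.

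On a good square, $\sqrt P$ is $\sqrt\kappa$ times the identity matrix, where $\kappa=\beta\gamma/(RqL)$. On any square, $\sqrt{P'}$ has rank at most one. So each good square contributes at least $\kappa$ to (4).

Different pairs of $y$-values use independent randomness. By Hoeffding's inequality, if $R$ exceeds a universal constant $R_0$, then at least a $1/128$ fraction of the squares are good with probability $0.99$. In that case $I(X;Y\mid Z)\ge B\beta\gamma/1152$. There are three cases.

- If $\mu\ge q-1$, then $B=q-1$, $L=\nu=1$ and $\beta=R/m$. So $B\beta\gamma=\Omega(qR^{3/4}/m)$.
- If $1\le\mu<q-1$, then $B\beta=1$, $B\le2\mu$ and $L=\Omega(q/\mu)$. So $\gamma=\Omega(\min\{1,q^{3/4}R^{1/2}/m^{3/4}\})$.
- If $\mu<1$, then $B=\beta=1$, $L=q-1$ and $\nu=\mu$. So $\gamma=\Omega(\min\{1,q^{3/4}R^{1/4}/m^{1/2}\})$.

**Bounded $R$.** If $R\le R_0$, we only need $I(X;Y\mid Z)=\Omega(1/m)$, and we use simpler tables. Let $\theta_0$ always output $0$. Let $\theta_1$ output $1$ with probability $1/(100m)$ when $x=y\in\{1,2\}$, and output $0$ otherwise. Parts 1 and 2 are immediate. Part 3 follows from (4), using one square with $\kappa=1/(100mRq)$. ∎

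### A.3 Proof of Theorem 3

Any Bayes net $\hat P$ on $G$ satisfies $d_{\rm KL}(P\|\hat P)\ge d_{\rm KL}(P\|P_G)$, so the lower bound follows from Theorem 1. For the upper bound we use three batches of $m$ samples.

From the first batch, compute add-one estimates $\hat P(v\mid S)$ for all $S\subseteq N(v)$ with $|S|\le d$. Their entries are at least $1/(m+k)$. By (2) and the binomial bound, each has expected conditional KL error at most $k^{|S|+1}/m$. Put
$$Q_{v,S}=\hat P(v\mid S)\prod_{u\in S}\hat P(u)\prod_{u\in N(v)\setminus S}\hat P(u\mid v).$$
Write $\hat{\mathbb E}$ for the average over the second batch. By dynamic programming, choose the $d$-orientation whose parent sets $S_v$ maximize $\sum_v\hat{\mathbb E}\log Q_{v,S_v}$.

Let $\ell_{v,S}=\log(P/Q_{v,S})$, with both distributions marginalized to $\{v\}\cup S\cup\pi(v)$. Then
$$\ell_{v,S}\le\Lambda:=(2d+1)\log(m+k).$$
Lemma 4, applied to the star on these vertices, gives $\mathbb E_P\ell_{v,S}\ge\mathrm{loss}_v(S)$.

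**The empirical loss is small.** With $g_{uv}=\log(P(u\mid v)/\hat P(u\mid v))$, we have
$$\log Q_{v,\pi(v)}-\log Q_{v,S}=\ell_{v,S}-\ell_{v,\pi(v)}-\sum_{u\in S\setminus\pi(v)}g_{uv}.$$
By the choice of the orientation,
$$\sum_v\hat{\mathbb E}\ell_{v,S_v}\le\sum_v\Big(\hat{\mathbb E}\ell_{v,\pi(v)}+\sum_{u\in N(v)}(\hat{\mathbb E}g_{uv})_+\Big). \tag{5}$$
Since $\mathbb E_Pe^{-g_{uv}}\le1$, we have $\Pr[\hat{\mathbb E}g_{uv}\le-t]\le e^{-mt}$. Hence $\mathbb E(\hat{\mathbb E}g_{uv})_+\le(k^2+1)/m$. The right side of (5) therefore has expectation $O(nk^{d+1}/m)$.

**The empirical loss controls the true loss.** We use a standard exponential moment argument for the log loss (see Grünwald and Mehta, 2020). Let $\phi(x)=e^{-x}-1+x$ and $\lambda=1/(\Lambda+2)$. Then $\phi(\lambda x)\le\lambda\phi(x)/2$ for all $x\le\Lambda$. For $x\le0$, this follows from the power series. For $x\ge0$, it follows from $x^2/(2+x)\le\phi(x)\le x^2/2$.

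Condition on the first batch, and let $\ell=\ell_{v,S}$. From $\mathbb E_Pe^{-\ell}\le1$ we get $\mathbb E_P\phi(\ell)\le\mathbb E_P\ell$, so
$$\mathbb E_Pe^{-\lambda\ell}=1-\lambda\mathbb E_P\ell+\mathbb E_P\phi(\lambda\ell)\le e^{-\lambda\mathbb E_P\ell/2}.$$
Thus $\exp\big(\lambda m(\frac12\mathbb E_P\ell-\hat{\mathbb E}\ell)\big)$ has expectation at most one. There are at most $2^{\deg v}$ choices of $S$, so Jensen's inequality gives
$$\mathbb E\max_S\Big(\tfrac12\mathbb E_P\ell_{v,S}-\hat{\mathbb E}\ell_{v,S}\Big)\le\frac{(\Lambda+2)\deg v}{m}.$$

Summing over $v$ and using (5), the orientation has expected error $O(n(k^{d+1}+d\log m)/m)$. Fitting its tables by add-one estimates on the third batch adds at most $nk^{d+1}/m$ in expectation. Markov's inequality gives the stated sample size. ∎
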